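\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{rems}[thm]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\ob}{\mathfrak{o}}
\DeclareMathOperator{\EL}{EL}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Gr}{Gr}

\begin{document}

\title{A converse to the structure theorem for shape functions on smooth submanifolds with boundary}
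\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The derivative of a shape function at a submanifold with boundary consists of a normal term and a boundary term. We ask which boundary terms occur. The shapes range over an isotopy class of smooth, compact, connected submanifolds of $\R^d$ with non-empty boundary and positive codimension. We show that the boundary term determines the shape function up to a constant. A prescribed boundary term, smooth in the shape and of finite order, comes from a possibly multivalued shape function if and only if it satisfies a reciprocity relation and a relative cohomology class of the submanifold vanishes. The coefficients of this class are locally variational differential operators, even when the prescribed term is nonlocal. We deduce a topological characterisation of the isotopy classes for which reciprocity alone suffices. It suffices for discs of dimension at least two, but not for arcs. For an annulus or a M\"obius band in $\R^3$ it suffices exactly when the core is an invertible knot.
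\end{abstract}

\section{Introduction}

By the Hadamard--Zol\'esio structure theorem \cite{DZ}, the derivative of a shape function $J$ at a smooth domain sees only the normal component of the perturbation on the boundary. Versions of this theorem are available for cracked planar domains \cite{FS}, for cracks of codimension one in $\R^d$ \cite{Laurain}, and for sets of finite perimeter \cite{LP}. For a compact submanifold $M\subset\R^d$ of any codimension, Sturm \cite{Sturm} proved
\begin{equation}\label{eq:structure}
dJ(M)(X)=h_M(X^\bot)+g_M(X_{|\partial M}\cdot\nu).
\end{equation}
Here $X^\bot$ is the part of $X$ normal to $M$, and $\nu$ is the outward unit conormal along $\partial M$. If $M$ is a crack and $J$ is the potential energy, then $-g_M$ is the energy release rate, the force that drives the crack front.

Formula \eqref{eq:structure} concerns one shape at a time. It leaves open which families $g=(g_M)$ arise from a shape function, and how much of $J$ they retain. In mechanical terms: when does a prescribed force on the front derive from an energy of the whole crack?

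One necessary condition is familiar. If $M$ varies inside a fixed manifold of the same dimension, then the derivative of $g$ is a second derivative of $J$ and must be symmetric; see \cite{NP} for the structure of second shape derivatives. For planar cracks this corresponds to the symmetry of the kernel in Rice's perturbation formula \cite{Rice,Lazarus}. We call this condition \emph{reciprocity}. In codimension zero it says that $g$ is a closed one-form. In positive codimension it only compares shapes that lie in a common manifold, and the term $h_M$ has yet to be found. We are not aware of an earlier sufficient condition in this case.

We answer these questions on the isotopy class of a smooth, compact, connected $m$-dimensional submanifold $S$ of an open set $D\subset\R^d$, where $1\le m<d$ and $\partial S\neq\emptyset$. First, $g$ determines $J$ up to a constant. Next, let $D$ be diffeomorphic to $\R^d$, and let $g$ be reciprocal, of finite order and smooth in the shape. We attach to $g$ a class
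\begin{equation}\label{eq:intro}
\ob(g)\in\big(H^1(S,\partial S;\R)^\Gamma\otimes\V^+\big)\oplus\big(H_{m-1}(S;\R)^\Gamma\otimes\V^-\big),
\end{equation}
which vanishes if and only if $g$ comes from a possibly multivalued shape function. Here $\Gamma$ is the group of diffeomorphisms of $S$ induced by isotopies in $D$, and $\V^\pm$ are the spaces of locally variational differential operators that are even or odd under a change of orientation. Explicit examples then show that reciprocity is always sufficient precisely when both groups of invariants in \eqref{eq:intro} are zero. If $m=1$, $m$ is even or $m=d-1$, every class in \eqref{eq:intro} is attained and we obtain a normal form for $g$. This covers all cases with $d\le4$.

The closest earlier theory is the global inverse problem of the calculus of variations \cite{Takens,Vinogradov,MV}, where the given object is a differential operator in the interior. We borrow its method of comparing local solutions by a \v Cech cocycle, and we use its main theorem for the normal form. Integrating a consistency relation along a flow, as we do in Section~\ref{sec:local}, follows the pattern of Wess and Zumino \cite{WZ}. Proposition~\ref{prop:null} is akin to the Peetre--Slov\'ak theorem \cite{Slovak} and to the characterisation of local functionals in \cite{BDLR}. Those results assume locality or additivity, whereas here locality is a consequence of the freedom to move the boundary.

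In Section~\ref{sec:prelim}, we fix the class of shapes and define front forces.

In Section~\ref{sec:erosion}, we let the boundary recede and recover $J$ from $g$.

In Section~\ref{sec:local}, we construct the missing normal term near each point of $S$ and determine its ambiguity.

In Section~\ref{sec:main}, we build the model forces and prove the main theorem.

In Section~\ref{sec:appl}, we treat discs, flat cracks, knotted bands and arcs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Shapes and embeddings}

Smooth means $C^\infty$. Throughout, $D\subset\R^d$ is open and $S\subset D$ is a smooth, compact, connected submanifold of dimension $m$, with $1\le m<d$ and $\partial S\ne\emptyset$. We write $\inte(S)=S\setminus\partial S$. The space of smooth tangent fields on $S$, with no condition on $\partial S$, is denoted by $\X(S)$. For $\xi\in\X(S)$ and $X:S\to\R^d$ we put $\xi X:=dX(\xi)$.

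Let $\E$ be the set of smooth embeddings $S\to D$ that are isotopic in $D$ to the inclusion. It is open in $C^\infty(S,\R^d)$ for the $C^1$-norm, and it is connected by polygonal paths. The admissible shapes and their symmetry group are
\[
\Xi:=\{f(S)\mid f\in\E\},\qquad
\Gamma:=\{\psi\in\Diff(S)\mid f\circ\psi\in\E\text{ for all }f\in\E\}.
\]
Two elements of $\E$ have the same image exactly when they differ by an element of $\Gamma$.

For $k\ge1$ let $\E^k\supset\E$ be the component of the inclusion in the open set of $C^k$-embeddings $S\to D$.

\begin{defin}
A function on $\E$ is {\bf regular} if, for some $k$, it extends to a smooth function on $\E^k$. For functions on $\E\times C^\infty(S,\R^d)$ or $\E\times\X(S)$ we use the same definition, with the second factor also replaced by its $C^k$-version.
\end{defin}

We write $\delta_XF(f):=\frac{d}{ds}F(f+sX)|_{s=0}$. All other arguments of $F$ are kept fixed, and $\delta_Y\delta_XF$ denotes the second derivative.

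Let $\Or^+$ be the trivial flat line bundle and $\Or^-$ the orientation line bundle. We shall need the spaces of invariants
\begin{equation}\label{eq:H}
H^\pm:=H^1(S,\partial S;\Or^\pm)^\Gamma .
\end{equation}
Thus $H^+=H^1(S,\partial S;\R)^\Gamma$, and Poincar\'e--Lefschetz duality gives $H^-\cong H_{m-1}(S;\R)^\Gamma$.

\subsection{Front forces}

A function $J:\Xi\to\R$ is called shape differentiable if, for every $M\in\Xi$, the limit
\[
dJ(M)(X)=\lim_{t\searrow0}\frac{J(\Phi_t(M))-J(M)}{t}
\]
exists and is linear and continuous in $X\in C_c^\infty(D,\R^d)$. Here $\Phi_t$ is the flow of $X$. A field tangent to both $M$ and $\partial M$ leaves $M$ invariant. Hence, for $X$ tangent to $M$, the number $dJ(M)(X)$ depends only on $X_{|\partial M}\cdot\nu$. This defines the functional $g_M$ in \eqref{eq:structure}. We call $(g_M)_{M\in\Xi}$ the {\bf boundary term} of $J$.

A {\bf front force} is any family $g=(g_M)_{M\in\Xi}$ of linear functionals $g_M:C^\infty(\partial M)\to\R$. We encode it in the function
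\[
G(f,\xi):=g_{f(S)}\big((f_*\xi)_{|\partial f(S)}\cdot\nu\big),\qquad f\in\E,\ \xi\in\X(S),
\]
and call $g$ regular if $G$ is regular. No locality is required: $g_M$ may depend on all of $M$. Note that $G(f,\xi)=0$ if $\xi$ is tangent to $\partial S$, and that
\begin{equation}\label{eq:Ginv}
G(f\circ\psi,\psi^*\xi)=G(f,\xi)\quad\text{for all }\psi\in\Gamma .
\end{equation}

\begin{defin}\label{def:main}
Let $g$ be a regular front force.
\begin{itemize}
\item[(i)] Consider a smooth two-parameter family $f_{s,t}\in\E$ with values in a fixed $m$-dimensional submanifold $N\subset D$ without boundary. Define $\xi^1,\xi^2\in\X(S)$, depending on $(s,t)$, by $\partial_sf_{s,t}=\xi^1f_{s,t}$ and $\partial_tf_{s,t}=\xi^2f_{s,t}$. We call $g$ {\bf reciprocal} if, for all such families,
\begin{equation}\label{eq:rec}
\partial_s\big[G(f_{s,t},\xi^2)\big]=\partial_t\big[G(f_{s,t},\xi^1)\big].
\end{equation}
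\item[(ii)] A {\bf completion} of $g$ is a regular function $\omega(f,X)$ on $\E\times C^\infty(S,\R^d)$, linear in $X$, such that for all $\xi,X,Y$ and all $\psi\in\Gamma$
\begin{gather*}
\omega(f,\xi f)=G(f,\xi),\qquad \delta_Y\omega(f,X)=\delta_X\omega(f,Y),\\
\omega(f\circ\psi,X\circ\psi)=\omega(f,X).
\end{gather*}
We call $g$ {\bf integrable} if it has a completion.
\item[(iii)] We call $g$ {\bf conservative} if it is the boundary term of a shape differentiable function $J:\Xi\to\R$.
\end{itemize}
\end{defin}

\begin{rems}\label{rem:basic}
\begin{itemize}
\item[(a)] An integrable force is reciprocal. Indeed, the brackets in \eqref{eq:rec} are $\omega(f_{s,t},\partial_tf_{s,t})$ and $\omega(f_{s,t},\partial_sf_{s,t})$, and $\omega$ is closed.
\item[(b)] The map $\E\to\Xi$ is a principal $\Gamma$-bundle \cite{GV}, and a completion is the pull-back of a closed one-form on $\Xi$. It is therefore the derivative of a function on the universal cover of $\Xi$. This is what we mean by a multivalued shape function.
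\item[(c)] The {\bf periods} of $\omega$ are its integrals over piecewise smooth paths in $\E$ whose end points have the same image. If they all vanish, we can define $J(f(S))$ as the integral of $\omega$ from the inclusion to $f$. Then $dJ(f(S))(X)=\omega(f,X\circ f)$, so $g$ is conservative.
\end{itemize}
\end{rems}

\subsection{Euler--Lagrange expressions}

For $r\geq1$ let $\mathcal K^r$ be the manifold of $r$-jets of oriented $m$-dimensional submanifolds of $D$. It is the quotient of the manifold of $r$-jets at $0$ of immersions $\R^m\to D$ by the orientation preserving reparametrisations. A {\bf Lagrangian} is a smooth function $L$ on some $\mathcal K^r$, and $\Lag$ is the space of all Lagrangians. A {\bf source} is a smooth map $P$ from some $\mathcal K^r$ to $\R^d$ whose value at each jet is normal to the tangent plane of that jet.

Along an immersion $f$ of an oriented $m$-manifold we obtain functions $L_f$ and $P_f$. We write $\mu_f$ for the induced volume density. The Euler--Lagrange expression of $L$ is the source $\EL(L)$ defined by
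\[
\int\delta_X(L_f\mu_f)=\int\EL(L)_f\cdot X\,\mu_f
\]
for $X$ compactly supported in the interior. A source is {\bf locally variational} if it satisfies the Helmholtz condition: for every $f$, the linear differential operator $Y\mapsto\delta_Y(P_f\mu_f)$ is formally self-adjoint. These sources form a space $\V$ containing $\EL(\Lag)$.

Reversal of the orientation splits both spaces into even and odd parts, $\Lag=\Lag^+\oplus\Lag^-$ and $\V=\V^+\oplus\V^-$, and $\EL(\Lag^\pm)\subset\V^\pm$. For $L\in\Lag^\pm$ and $P\in\V^\pm$ no orientation is needed if $L_f$ and $P_f$ are given coefficients in $\Or^\pm$.

Both spaces $\EL(\Lag^\pm)$ have infinite dimension. In the even case let $L$ be a function on $D$; on flat pieces $\EL(L)$ is the normal part of its gradient. In the odd case let $L$ be the value of an $m$-form $\beta$ on a positive orthonormal tangent frame $(e_1,\dots,e_m)$; then $\EL(L)\cdot X=d\beta(X,e_1,\dots,e_m)$.

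The following known result is used only for the normal forms in Corollaries~\ref{cor:normal} and~\ref{cor:arcs}. Let $\Gr$ and $\widetilde{\Gr}$ be the Grassmannians of unoriented and oriented $m$-planes in $\R^d$.

\begin{thm}[\cite{Vinogradov}; see also {\cite[Sect.~3]{MV}} and \cite{Takens}]\label{thm:vin}
Let $D$ be diffeomorphic to $\R^d$. Then $\V^-/\EL(\Lag^-)$ embeds in $H^{m+1}(\Gr;\R)$, and $\V/\EL(\Lag)$ embeds in $H^{m+1}(\widetilde{\Gr};\R)$.
\end{thm}

The references identify the cohomology of the variational sequence with the de Rham cohomology of the first jet space, which gives the first assertion. The second is the same statement for the double cover by oriented jets. The proof, by local exactness and partitions of unity, is unchanged on this cover.

\section{Erosions}\label{sec:erosion}

\subsection{Removing a point}

We call $\eta\in\X(S)$ {\bf inward} if $\eta\cdot\nu\le0$ on $\partial S$. By Nagumo's theorem \cite{DZ}, its flow $\phi_t$, $t\ge0$, consists of embeddings $S\to S$. The path $f\circ\phi_t$, $0\le t\le1$, is called an {\bf erosion} of $f$. Along it the front recedes inside $f(S)$, and $\partial_t(f\circ\phi_t)=\eta(f\circ\phi_t)$. We put
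\[
\phi^\eta:=\phi_1,\qquad U_\eta:=S\setminus\phi^\eta(S).
\]
The eroded set $U_\eta$ is open in $S$ and is contained in the support of $\eta$.

\begin{lem}\label{lem:clear}
\begin{itemize}
\item[(a)] If $\eta$ is inward and $\eta\cdot\nu<0$ at $b\in\partial S$, then $\phi_t(b)\in U_\eta$ for $0\le t<1$.
\item[(b)] Given $y\in S$ and $x\in\inte(S)\setminus\{y\}$, there is an inward field $\eta$ that vanishes near $x$ and satisfies $y\in U_\eta$.
\end{itemize}
\end{lem}

\begin{proof}
(a) If $\phi_t(b)=\phi_1(z)$, then $b=\phi_{1-t}(z)$. But a curve in $S$ cannot arrive at $b$ at a positive time with a strictly inward velocity.

(b) Choose an embedded arc $c:[0,1]\to S\setminus\{x\}$ that starts transversally from $\partial S$, stays in $\inte(S)$ afterwards, and passes through $y$ at a time $t_0\in[0,1)$. For $m\ge2$ this is possible because $\inte(S)\setminus\{x\}$ is connected. For $m=1$ we start at the end point on the same side of $x$ as $y$. Extend $c'$ to an inward field supported in a small neighbourhood of the arc and apply (a).
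\end{proof}

By compactness we can fix inward fields $\eta_1,\dots,\eta_n$ such that the sets $U_i:=U_{\eta_i}$ cover $S$. We also fix a partition of unity $\rho_i\in C_c^\infty(U_i)$.

\subsection{The boundary term determines the shape function}

The {\bf work} of a regular front force along an erosion is
\[
W_\eta(f):=\int_0^1G(f\circ\phi_t,\eta)\,dt,\qquad W_i:=W_{\eta_i}.
\]
It is a regular function, because $f\mapsto f\circ\phi_t$ is a norm-continuous family of bounded linear maps $C^{k+1}\to C^k$.

\begin{thm}\label{thm:unique}
Two shape differentiable functions on $\Xi$ with the same boundary term differ by a constant. If the boundary term $g$ of $J$ is regular, then
\begin{equation}\label{eq:reconstruct}
dJ(f(S))(X)=\omega(f,X\circ f),\qquad\text{where}\quad \omega(f,Y):=-\sum_{i=1}^n\delta_{\rho_iY}W_i(f).
\end{equation}
A regular front force is conservative if and only if it has a completion whose periods vanish.
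\end{thm}

\begin{proof}
Suppose that $J$ has a regular boundary term, and put $\hat J(f):=J(f(S))$. Given an inward field $\eta$, extend $f_*\eta$ to $X\in C_c^\infty(D,\R^d)$. Then $\Phi_t\circ f=f\circ\phi_t$ for $t\ge0$. The function $t\mapsto J(\Phi_t(f(S)))$ is differentiable, since its one-sided derivatives agree by the linearity of $dJ$. For $t\geq0$ its derivative is $G(f\circ\phi_t,\eta)$. Hence
\[
\hat J(f\circ\phi^\eta)-\hat J(f)=W_\eta(f).
\]
Let $Y$ be small in $C^1$, and put $f_0:=f$ and $f_i:=f+(\rho_1+\dots+\rho_i)Y$. As $f_i-f_{i-1}$ is supported in $U_i$, we have $f_i\circ\phi^{\eta_i}=f_{i-1}\circ\phi^{\eta_i}$. Therefore
\begin{equation}\label{eq:telescope}
\hat J(f+Y)-\hat J(f)=\sum_{i=1}^n\big(W_i(f_{i-1})-W_i(f_i)\big).
\end{equation}
So $\hat J$ extends smoothly to a neighbourhood of $f$ in some $\E^k$, and its derivative is $\omega$. This proves \eqref{eq:reconstruct}. It also shows that $\omega$ is a completion of $g$ with vanishing periods; the converse is Remark~\ref{rem:basic}(c).

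Finally, the difference of two shape functions with the same boundary term has the regular boundary term $0$. By \eqref{eq:telescope} it is locally constant on $\E$, hence constant.
\end{proof}

\begin{rem}
It is not enough to know $g$ near one shape. If $\varphi\in C^\infty(D)$ vanishes near $\partial S$, then $J(M)=\int_M\varphi\,ds$ has $g_M=0$ for all $M$ close to $S$.
\end{rem}

\section{Local completions}\label{sec:local}

\subsection{Existence}

Let $U$ be open in $S$. A {\bf form on} $U$ is a function $\omega(f,X)$ of $f\in\E$ and $X\in C_c^\infty(U,\R^d)$, linear in $X$, such that $(f,X)\mapsto\omega(f,\rho X)$ is regular for every $\rho\in C_c^\infty(U)$. Only $X$ is localised; the form may depend on the whole embedding $f$.

\begin{defin}
A form $\omega$ on $U$ is a {\bf local completion} of the regular front force $g$ if the following conditions hold for all $f\in\E$.
\begin{itemize}
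\item[(C1)] $\omega(f,\xi f)=G(f,\xi)$ for all $\xi\in\X(S)$ with compact support in $U$.
\item[(C2)] $\delta_{\xi f}\omega(f,X)+\omega(f,\xi X)=\delta_XG(f,\xi)$ for all $\xi\in\X(S)$ and $X\in C_c^\infty(U,\R^d)$.
\item[(C3)] Each point of $U$ has a neighbourhood, independent of $f$, such that $\delta_Y\omega(f,X)=\delta_X\omega(f,Y)$ for $X,Y$ supported in it.
\end{itemize}
We denote the set of local completions on $U$ by $\Cp_g(U)$.
\end{defin}

Partitions of unity show that $\Cp_g$ is a sheaf on $S$. Two elements of $\Cp_g(U)$ differ by an element of the vector space $\Cp_0(U)$. By \eqref{eq:Ginv}, each $\psi\in\Gamma$ maps $\Cp_g(U)$ onto $\Cp_g(\psi(U))$ through
\[
(\psi_*\omega)(f,X):=\omega(f\circ\psi,X\circ\psi).
\]

We shall use (C2) in integrated form. Let $\eta$ be inward, and suppose that the functions $X\circ\phi_t$, $0\le t\le1$, are supported in a compact subset of $U$. By (C2), the derivative of $t\mapsto\omega(f\circ\phi_t,X\circ\phi_t)$ is $\delta_{X\circ\phi_t}G(f\circ\phi_t,\eta)$. Thus
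\begin{equation}\label{eq:transport}
\omega(f\circ\phi^\eta,X\circ\phi^\eta)-\omega(f,X)=\delta_XW_\eta(f).
\end{equation}

\begin{lem}\label{lem:global}
The completions of $g$ are exactly the elements of $\Cp_g(S)$, and there is at most one.
\end{lem}

\begin{proof}
A completion satisfies (C1) and (C3). Differentiating (C1) in the direction $X$ and using the symmetry of $\delta\omega$ gives (C2).

Conversely, let $\omega\in\Cp_g(S)$. If $X$ is supported in $U_i$, then $X\circ\phi^{\eta_i}=0$, so \eqref{eq:transport} gives $\omega(f,X)=-\delta_XW_i(f)$. Hence $\omega$ is unique, and therefore $\Gamma$-invariant. Put $\Omega(f,X,Y):=\delta_X\omega(f,Y)-\delta_Y\omega(f,X)$. Differentiating \eqref{eq:transport} and antisymmetrising, we get
\[
\Omega(f,X,Y)=\Omega(f\circ\phi^\eta,X\circ\phi^\eta,Y\circ\phi^\eta).
\]
With $\eta=\eta_i$ this yields $\Omega(f,\rho_iX,Y)=0$. Summing over $i$ gives $\Omega=0$.
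\end{proof}

\begin{lem}\label{lem:exist}
Let $g$ be regular and reciprocal, and let $\eta$ be inward. Then $\omega_\eta(f,X):=-\delta_XW_\eta(f)$ is a local completion of $g$ on $U_\eta$.
\end{lem}

\begin{proof}
Fix $f\in\E$ and $\xi\in\X(S)$. Extend $f(S)$ to an $m$-dimensional submanifold $N\subset D$ without boundary. Let $\Psi_s$ be the flow of a compactly supported field on $N$ that extends $f_*\xi$. For the family $f_{s,t}:=\Psi_s\circ f\circ\phi_t$ we have $\xi^1=\phi_t^*\xi$ and $\xi^2=\eta$. Integrating \eqref{eq:rec} over $t\in[0,1]$ at $s=0$ gives
\begin{equation}\label{eq:key}
\delta_{\xi f}W_\eta(f)=G\big(f\circ\phi^\eta,(\phi^\eta)^*\xi\big)-G(f,\xi).
\end{equation}
If $\xi$ is supported in $U_\eta$, then $(\phi^\eta)^*\xi=0$ and we obtain (C1). For arbitrary $\xi$, differentiate \eqref{eq:key} with respect to $f$ in a direction $X$ supported in $U_\eta$. Since $X\circ\phi^\eta=0$, the result is
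\[
\delta_X\delta_{\xi f}W_\eta(f)+\delta_{\xi X}W_\eta(f)=-\delta_XG(f,\xi),
\]
which is (C2). Condition (C3) is the symmetry of the second derivative of $W_\eta$.
\end{proof}

\subsection{Local completions of the zero force}

It remains to understand by how much the forms $\omega_\eta$ can differ. We begin with a lemma on jets.

\begin{lem}\label{lem:jets}
Let $D$ be diffeomorphic to $\R^d$, let $x\in\inte(S)$ and $r\ge1$. Every $r$-jet at $x$ of an immersion into $D$ is the jet of some $f\in\E$. Two elements of $\E$ with the same $r$-jet at $x$ are joined by a polygonal path in $\E$ along which this jet is constant.
\end{lem}

\begin{proof}
The elements of $\E$ with a given jet form a $C^1$-open subset of an affine space, so it suffices to find a $C^1$-continuous path. We may therefore assume $D=\R^d$.

The group of orientation preserving affine maps of $\R^d$ is connected and acts on $\E$. Since $m<d$, it acts transitively on the $1$-jets of immersions, with connected stabilisers. In particular every $1$-jet occurs. Use coordinates centred at $x$, and let $\rho$ be a cut-off function equal to $1$ near $0$. If $q$ is a polynomial of degree at most $r$ with vanishing $1$-jet, then $\rho(\cdot/\varepsilon)q\to0$ in $C^1$ as $\varepsilon\to0$, uniformly for bounded $q$. Adding such a term, we obtain every $r$-jet.

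Now let $f_t$ be a polygonal path in $\E$ such that $f_0$ and $f_1$ have the same $r$-jet. Its loop of $1$-jets lifts to a path $A_t$ in the affine group with $A_0=\mathrm{id}$. As the stabiliser is connected, we can arrange $A_1=\mathrm{id}$. After replacing $f_t$ by $A_t^{-1}\circ f_t$, the $1$-jet is constant. Let $q_t$ be the Taylor polynomial of degree $r$ of $f_0-f_t$ at $x$. Then $q_0=q_1=0$, and $f_t+\rho(\cdot/\varepsilon)q_t$ is the required path for small $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:null}
Let $\theta\in\Cp_0(U)$ and $x\in U$.
\begin{itemize}
\item[(a)] If $x\in\partial S$, then $\theta$ vanishes on a neighbourhood of $x$.
\item[(b)] Let $D$ be diffeomorphic to $\R^d$, let $x\in\inte(S)$, and orient $S$ near $x$. There is a unique $P\in\V$ such that, on a neighbourhood of $x$,
\begin{equation}\label{eq:null}
\theta(f,X)=\int P_f\cdot X\,\mu_f\qquad\text{for all }f\in\E.
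\end{equation}
\end{itemize}
Conversely, for every $P\in\V$, formula \eqref{eq:null} defines a local completion of $0$ on any oriented open subset of $\inte(S)$.
\end{proposition}

\begin{proof}
Whenever \eqref{eq:transport} applies, it reads
\begin{equation}\label{eq:inv}
\theta(f\circ\phi^\eta,X\circ\phi^\eta)=\theta(f,X).
\end{equation}

(a) Take an inward field $\eta$ with compact support in $U$ and $\eta\cdot\nu<0$ at $x$. By Lemma~\ref{lem:clear}(a), $U_\eta$ is a neighbourhood of $x$. By \eqref{eq:inv}, $\theta$ vanishes on it.

(b) Write $B_R\subset\R^m$ for the open ball of radius $R$ about $0$. We may assume that $U$ is a positively oriented coordinate ball $B_3$ with $x=0$, and that the symmetry in (C3) holds on all of $U$.

\emph{Step 1: $\theta(f,\cdot)$ has a smooth density.} Choose $\rho\in C_c^\infty(B_3)$ with $\rho=1$ on $B_2$. Choose $k$ such that $\theta(f,\rho X)$ extends smoothly to $\E^k\times C^k$. For $y\in B_1$ let $\tau_y\in\Diff(S)$ be the time-one map of the field $\rho y$. On $B_1$ it is the translation by $y$. By \eqref{eq:inv} and density,
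\[
\theta\big(f,X(\cdot-y)\big)=\theta(f\circ\tau_y,X)\qquad\text{for }X\in C^k_c(B_1,\R^d).
\]
Fix $l$ with $2l>k+m$. Cutting off the fundamental solution of $\Delta^l$, we obtain $K_1,K_2\in C_c^k(B_1)$ with
\[
\varphi=K_1*\Delta^l\varphi+K_2*\varphi\qquad\text{for all }\varphi\in C_c^\infty(B_1).
\]
The convolutions are $C^k$-valued integrals of translates of $K_1$ and $K_2$. For $f\in\E$ the map $y\mapsto f\circ\tau_y$ is smooth into $C^k$. So for $v\in\R^d$ an integration by parts gives
\[
\theta(f,\varphi v)=\int_{B_1}\varphi(y)\Big\{\Delta_y^l\,\theta(f\circ\tau_y,K_1v)+\theta(f\circ\tau_y,K_2v)\Big\}\,dy .
\]
Hence $\theta(f,X)=\int e(f,\cdot)\cdot X\,\mu_f$ on $B_1$, where $e(f,y)\in\R^d$ is smooth in $y$. The derivatives of $f\circ\tau_y$ with respect to $y$ at $y=0$, up to order $2l$, are linear differential operators of order at most $2l$ applied to $f$. By the chain rule, $e_0(f):=e(f,0)$ extends smoothly to $\E^r$ with $r:=k+2l$.

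\emph{Step 2: $e_0$ depends only on a finite jet.} Let $\eta$ be an inward field that vanishes near $x$. If $X$ is supported close enough to $x$, then $X\circ\phi_t=X$. So \eqref{eq:inv} gives $e_0(f\circ\phi^\eta)=e_0(f)$ for all $f$. Consequently $\delta_Ye_0(f)=0$ whenever $Y$ is supported in $U_\eta$. By Lemma~\ref{lem:clear}(b), these sets $U_\eta$ cover $S\setminus\{x\}$. A partition of unity shows that $\delta_Ye_0(f)=0$ for all $Y$ vanishing near $x$. By continuity in $C^r$, the same holds for all $Y$ whose $r$-jet at $x$ is zero.

By Lemma~\ref{lem:jets}, $e_0(f)=p(j^r_xf)$ for a function $p$ defined on all $r$-jets of immersions at $x$. It is smooth, since $p(j^r_xf+q)=e_0(f+\rho q)$ for small polynomials $q$ of degree at most $r$.

\emph{Step 3: $p$ is a locally variational source.} If $\eta$ has compact support in $B_3$ and $\eta(0)=0$, then \eqref{eq:inv} again gives $e_0(f\circ\phi^\eta)=e_0(f)$. The group of $r$-jets of orientation preserving reparametrisations is a connected Lie group, so it is generated by the jets of these maps $\phi^\eta$. Thus $p$ descends to a smooth map $P:\mathcal K^r\to\R^d$. Applying \eqref{eq:inv} to $\tau_y$ gives
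\[
e(f,y)=e_0(f\circ\tau_y)=P_f(y)\qquad\text{for }y\in B_1.
\]
This proves \eqref{eq:null}.

For $f\in\E$, condition (C1) says that $P_f$ is normal, and (C3) is the Helmholtz condition on $B_1$. At the point $x$ both are conditions on a finite jet of $f$. Every jet occurs by Lemma~\ref{lem:jets}, so $P\in\V$. For the same reason $P$ is unique.

For the converse, (C1) and (C3) hold by the definition of $\V$. The density $P_f\cdot X\,\mu_f$ is natural under simultaneous reparametrisation of $f$ and $X$. Hence the left side of (C2) is $\int\Lie_\xi(P_f\cdot X\,\mu_f)=0$, where $\Lie_\xi$ denotes the Lie derivative.
\end{proof}

\section{The converse of the structure theorem}\label{sec:main}

In this section $D$ is diffeomorphic to $\R^d$.

\subsection{The obstruction class}

By Proposition~\ref{prop:null}, the sheaf $\Cp_0$ is the extension by zero of the local system $(\Or^+\otimes\V^+)\oplus(\Or^-\otimes\V^-)$ on $\inte(S)$. Since $(S,\partial S)$ is a finite cell pair,
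\begin{equation}\label{eq:coh}
H^1(S;\Cp_0)=\bigoplus_\pm H^1(S,\partial S;\Or^\pm)\otimes\V^\pm .
\end{equation}
A change of variables in \eqref{eq:null} shows that $\Gamma$ acts in the natural way on the first factors and trivially on $\V^\pm$.

Let $g$ be regular and reciprocal. By Lemma~\ref{lem:exist} it has local completions $\omega_i$ on the sets of an open cover. We define
\[
\ob(g):=[\omega_i-\omega_j]\in H^1(S;\Cp_0).
\]
On a common refinement, another choice of local completions changes the cocycle by a coboundary. Hence $\ob(g)$ depends only on $g$, and it is linear in $g$. For $\psi\in\Gamma$ the forms $\psi_*\omega_i$ are such a choice, so $\ob(g)$ is $\Gamma$-invariant. In the notation \eqref{eq:H},
\[
\ob(g)\in(H^+\otimes\V^+)\oplus(H^-\otimes\V^-).
\]

\subsection{Model forces}

Fix a sign, a class $a\in H^\pm$ and a Lagrangian $L\in\Lag^\pm$. Represent $a$ by a closed $\Or^\pm$-valued one-form $\alpha$ with compact support in $\inte(S)$. Every point of $S$ has a neighbourhood on which $\alpha=du$ for a section $u$ vanishing near $\partial S$. The differences $u_i-u_j$ of such primitives form the \v Cech cocycle of $a$.

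For $f\in\E$ let $w_f$ be the section of $\Or^\pm$ that solves the Dirichlet problem
\begin{equation}\label{eq:w}
d_f^*(\alpha+dw_f)=0\ \text{ in }S,\qquad w_f=0\ \text{ on }\partial S,
\end{equation}
where $d_f^*$ is the codifferential of the metric induced by $f$. The harmonic form $\alpha_f:=\alpha+dw_f$ depends only on $a$ and $f$. As $a$ is invariant, $\alpha_{f\circ\psi}=\psi^*\alpha_f$ for $\psi\in\Gamma$. So $\alpha_f$ defines a form $\alpha_M$ on $M=f(S)$ that does not depend on the parametrisation.

Let $z_M$ be the section of $\Or^\pm$ over $M$ with $-\Delta_Mz_M=L$ in $M$ and $z_M=0$ on $\partial M$. We define
\begin{equation}\label{eq:model}
g^{a,L}_M(v):=\int_{\partial M}\alpha_M(\nu)\,\partial_\nu z_M\;v\,ds .
\end{equation}
The product of two sections of $\Or^\pm$ is a function, so this is a front force with a smooth density.

\begin{lem}\label{lem:model}
The force $g^{a,L}$ is regular and reciprocal, and $\ob(g^{a,L})=a\otimes\EL(L)$.
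\end{lem}

\begin{proof}
Put $\lambda(f):=L_f\mu_f$ and
\[
F(f):=\int_Sw_f\,\lambda(f),\qquad A(f,\xi):=-\int_S\alpha(\xi)\,\lambda(f).
\]
We first show that the function $G$ of $g^{a,L}$ is
\begin{equation}\label{eq:split}
G(f,\xi)=\delta_{\xi f}F(f)+A(f,\xi).
\end{equation}
A variation of $f$ in the direction $\xi f$ changes the induced metric by its Lie derivative. Likewise
\begin{equation}\label{eq:nat}
\delta_{\xi f}\lambda(f)=\Lie_\xi\lambda(f).
\end{equation}
Let $\dot w:=\delta_{\xi f}w_f$. It is smooth by elliptic regularity and vanishes on $\partial S$. Apply both $\delta_{\xi f}$ and $\Lie_\xi$ to the equation $d_f^*\alpha_f=0$ and subtract. The variations of the metric cancel. Since $\Lie_\xi\alpha_f=d(\alpha_f(\xi))$, we find that $\zeta:=\dot w-\alpha_f(\xi)$ is harmonic.

Identify $S$ with $M$ by $f$. The form $\alpha_f$ vanishes on vectors tangent to $\partial S$, so $\zeta=-\alpha_M(\nu)\,\xi\cdot\nu$ on the boundary. By \eqref{eq:nat} and the boundary condition for $w_f$,
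\[
\delta_{\xi f}F(f)+A(f,\xi)=\int_S\big(\dot w-dw_f(\xi)-\alpha(\xi)\big)\lambda(f)=\int_M\zeta L\,ds .
\]
By Green's formula the last integral is $-\int_{\partial M}\zeta\,\partial_\nu z_M\,ds$. This proves \eqref{eq:split}.

\emph{Regularity.} The weak form of \eqref{eq:w} is coercive on the Sobolev space $W^{1,2}_0$, and its coefficients depend smoothly on $f\in\E^1$ in the supremum norm. So $f\mapsto w_f$ is smooth from $\E^1$ to $W^{1,2}_0$. If $L$ has order $r$, then $f\mapsto\lambda(f)$ is smooth from $\E^r$ to $C^0$. Hence $F$ and $A$ are regular, and so is $G$.

\emph{Reciprocity.} The first term in \eqref{eq:split} satisfies \eqref{eq:rec}, since $\partial_s$ and $\partial_t$ commute on $F(f_{s,t})$. For the second term, extend
\[
\alpha_{s,t}:=(f_{s,t})_*\alpha\qquad\text{and}\qquad b_i:=-(f_{s,t})_*\big(\alpha(\xi^i)\big)
\]
by zero to $N$. Cartan's formula gives $\partial_s\alpha_{s,t}=db_1$ and $\partial_t\alpha_{s,t}=db_2$. Thus $\partial_sb_2-\partial_tb_1$ is locally constant on $N$. It has compact support in the interior of $f_{s,t}(S)$, which is connected and not compact. So it is zero. As $A(f_{s,t},\xi^i)=\int_Nb_iL\,ds$, this gives \eqref{eq:rec}.

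\emph{The class.} Let $du=\alpha$ on $U$, with $u=0$ near $U\cap\partial S$. Define a form on $U$ by
\[
\sigma_u(f,X):=\int_Uu\,\delta_X\lambda(f).
\]
It satisfies (C3). For an $\Or^\pm$-valued density $\beta$ with compact support in $U$ we have $\int u\Lie_\xi\beta=-\int\alpha(\xi)\beta$, with no boundary term. The same holds if $\xi$, instead of $\beta$, has compact support in $U$. In the latter case \eqref{eq:nat} gives $\sigma_u(f,\xi f)=A(f,\xi)$. For arbitrary $\xi$, differentiating \eqref{eq:nat} in the direction $X$ gives
\[
\delta_{\xi f}\sigma_u(f,X)+\sigma_u(f,\xi X)=\int_Uu\Lie_\xi\big(\delta_X\lambda(f)\big)=\delta_XA(f,\xi).
\]
In view of \eqref{eq:split}, $\delta_XF(f)+\sigma_u(f,X)$ is a local completion of $g^{a,L}$ on $U$. Two of these differ by the element $(u_i-u_j)\otimes\EL(L)$ of $\Cp_0$. Hence $\ob(g^{a,L})=a\otimes\EL(L)$.
\end{proof}

\subsection{The main theorem}

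\begin{thm}[Converse of the structure theorem]\label{thm:main}
Let $D\subset\R^d$ be open and diffeomorphic to $\R^d$. Let $S\subset D$ be a smooth, compact, connected submanifold of dimension $1\le m<d$ with non-empty boundary, and let $\Xi$ be its isotopy class.
\begin{itemize}
\item[(i)] A regular front force $g$ on $\Xi$ is integrable if and only if it is reciprocal and
\[
\ob(g)=0\quad\text{in }(H^+\otimes\V^+)\oplus(H^-\otimes\V^-).
\]
Its completion is then the form $\omega$ in \eqref{eq:reconstruct}, and $g$ is conservative if and only if the periods of $\omega$ vanish.
\item[(ii)] If $g$ is regular and reciprocal and $\ob(g)\ne0$, then $g$ does non-zero work along a contractible loop in $\E$ made of two erosions and two reversed erosions.
\item[(iii)] Every regular reciprocal front force is integrable if and only if
\begin{equation}\label{eq:criterion}
H^1(S,\partial S;\R)^\Gamma=0\quad\text{and}\quad H_{m-1}(S;\R)^\Gamma=0 .
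\end{equation}
Otherwise the integrable forces have infinite codimension among the regular reciprocal ones.
\end{itemize}
\end{thm}

\begin{proof}
(i) An integrable force is reciprocal by Remark~\ref{rem:basic}(a). Its completion belongs to $\Cp_g(S)$ by Lemma~\ref{lem:global}, so $\ob(g)=0$. Conversely, let $\ob(g)=0$. After refining the cover we have $\omega_i-\omega_j=\theta_i-\theta_j$ with sections $\theta_i$ of $\Cp_0$. The forms $\omega_i-\theta_i$ glue to an element of $\Cp_g(S)$, which is a completion by Lemma~\ref{lem:global}. The proof of that lemma shows that it equals $-\delta_XW_i(f)$ on $U_i$, so it is the form in \eqref{eq:reconstruct}. The last assertion follows from Theorem~\ref{thm:unique}.

(ii) The local completions $\omega_{\eta_i}$ cannot agree on all overlaps. So there are $i,j,f$ and $X\in C_c^\infty(U_i\cap U_j,\R^d)$ with $\delta_XW_i(f)\ne\delta_XW_j(f)$. For small $s$, the embeddings $f$ and $f_s:=f+sX$ become equal after either of the two erosions. We obtain a loop
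\[
f\ \longrightarrow\ f\circ\phi^{\eta_i}=f_s\circ\phi^{\eta_i}\ \longrightarrow\ f_s\ \longrightarrow\ f_s\circ\phi^{\eta_j}=f\circ\phi^{\eta_j}\ \longrightarrow\ f .
\]
The work along it is $(W_j-W_i)(f_s)-(W_j-W_i)(f)$, which is non-zero for small $s\ne0$. Letting $s\to0$ deforms the loop into two paths that retrace themselves, so it is contractible.

(iii) Condition \eqref{eq:criterion} says that $H^+=H^-=0$, and then (i) applies. If $0\ne a\in H^\pm$, then by Lemma~\ref{lem:model} the range of $\ob$ contains the infinite-dimensional space $a\otimes\EL(\Lag^\pm)$. By (i), the kernel of $\ob$ is the space of integrable forces.
\end{proof}

In many dimensions, and in particular for hypersurfaces, the model forces account for every failure of integrability.

\begin{cor}[Normal form]\label{cor:normal}
In the setting of Theorem~\ref{thm:main}, suppose that $m=1$, $m$ is even or $m=d-1$. Let $a_1,\dots,a_q$ be a basis of $H^+$ followed by a basis of $H^-$. Then $\ob$ is onto, and the regular reciprocal front forces are exactly the sums
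\[
g=g_0+\sum_{i=1}^qg^{a_i,L_i},
\]
where $g_0$ is integrable and $L_i$ is a Lagrangian of the same parity as $a_i$. The expressions $\EL(L_i)$ are uniquely determined by $g$.
\end{cor}

\begin{proof}
If $m=d-1$, then $\widetilde{\Gr}$ is an $m$-sphere. If $m$ is even, then $\widetilde{\Gr}=SO(d)/(SO(m)\times SO(d-m))$ is a quotient by a connected subgroup of maximal rank, so it has no real cohomology in odd degrees \cite{Borel}. In both cases Theorem~\ref{thm:vin} gives $\V^\pm=\EL(\Lag^\pm)$.

If $m=1$, then $H^+=0$, because an arc can be turned end over end. Moreover $\Gr$ is a real projective space, so $H^2(\Gr;\R)=0$ and $\V^-=\EL(\Lag^-)$.

In every case each element of the target of $\ob$ has the form $\sum a_i\otimes\EL(L_i)$, with unique $\EL(L_i)$. Now apply Lemma~\ref{lem:model} and Theorem~\ref{thm:main}(i).
\end{proof}

\begin{rem}
For odd $m\ge3$ and $d\ge m+2$, the same argument shows that the range of $\ob$ has finite codimension. We do not determine this range exactly. Theorem~\ref{thm:main} holds in these dimensions as stated.
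\end{rem}

\section{Application to cracks and curves}\label{sec:appl}

\subsection{Cracks of disc type}

For discs we can allow an arbitrary hold-all domain.

\begin{cor}
Let $D\subset\R^d$ be any open set, and let $S$ be diffeomorphic to a closed ball of dimension $2\le m<d$. Then every regular reciprocal front force is integrable. If $m=2$ and $D$ is simply connected, it is the boundary term of a shape function, which is unique up to a constant.
\end{cor}

\begin{proof}
Identify $\inte(S)$ with $\R^m$. Let $B'\subset B$ be open balls, and let $y_0$ be the centre of $B'$. Choose a compactly supported field $\eta$ equal to $c(y-y_0)$ on $B$, with $c>0$ so large that $\phi^\eta(B')\supset B$. For $t\geq0$ the maps $\phi_t^{-1}$ send each of the two balls into itself. So \eqref{eq:inv} shows that an element of $\Cp_0(B)$ is determined by its restriction to $B'$. It also shows that each $\theta\in\Cp_0(B')$ is extended to $B$ by $(\phi^\eta)_*\theta$.

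Thus $\Cp_0$ is a constant sheaf on $\inte(S)$, say with stalk $V$. Its stalks on $\partial S$ vanish by Proposition~\ref{prop:null}(a). Hence $H^1(S;\Cp_0)=H^1(S,\partial S;V)=0$. As in the proof of Theorem~\ref{thm:main}(i), the local completions of Lemma~\ref{lem:exist} can be corrected and glued to a completion $\omega$.

Let $m=2$ and let $D$ be simply connected. Taking the $1$-jet at the centre of the disc is a homotopy equivalence from $\E$ to the product of $D$ with the manifold of $2$-frames in $\R^d$. As $d\ge3$, the fundamental group of $\E$ is finite. So $\omega$ has a primitive $\hat J$ on $\E$. The difference $\hat J(f\circ\psi)-\hat J(f)$ is independent of $f$ and defines a homomorphism $\Gamma\to\R$. It vanishes on the identity component, because $G$ vanishes on fields tangent to $\partial S$. The diffeomorphism group of the disc has two components \cite{Smale}, so the homomorphism is zero. Thus all periods vanish, and Theorem~\ref{thm:unique} applies.
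\end{proof}

\subsection{Surfaces in $\R^3$}

A knot is {\bf invertible} if it is isotopic to itself with the opposite orientation. The unknot and the trefoil are invertible. Non-invertible knots exist by a theorem of Trotter \cite{Trotter}.

\begin{cor}
Let $D=\R^3$.
\begin{itemize}
\item[(a)] If the surface $S$ lies in a plane, with any number of holes, then every regular reciprocal front force on its isotopy class is integrable.
\item[(b)] If $S$ is an annulus or a M\"obius band, then every regular reciprocal front force on its isotopy class is integrable if and only if the core of $S$ is an invertible knot.
\end{itemize}
\end{cor}

\begin{proof}
We check \eqref{eq:criterion}.

(a) The surface is isotopic to a round sphere with $b\geq1$ discs removed. Moving these discs on the sphere realises every permutation of the boundary circles by an orientation preserving element of $\Gamma$. Under these elements, both $H^1(S,\partial S;\R)$ and $H_1(S;\R)$ are the permutation module $\R^b/\R(1,\dots,1)$. It has no non-zero invariants.

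(b) For a M\"obius band $H^1(S,\partial S;\R)=0$. For an annulus this space is a line. Making the band thin and turning it through the angle $\pi$ about its core $C$ exchanges the boundary circles and acts on this line by $-1$. So $H^+=0$ in both cases.

The space $H_1(S;\R)$ is spanned by $C$. Hence $H^-=0$ exactly when some $\psi\in\Gamma$ reverses the class of $C$. If so, then $\psi(C)$ is isotopic to $C$ in $\R^3$, and to the reversed curve within $S$. Thus $C$ is invertible.

Conversely, suppose that an ambient isotopy takes $C$ to itself with reversed orientation. Bands with core $C$ are classified, up to isotopy fixing $C$, by the linking number of $C$ with the boundary of the band, oriented parallel to $C$. This number is invariant under isotopy and does not depend on the orientation of $C$. So a second isotopy, fixing $C$, takes the image of $S$ back to $S$. The resulting element of $\Gamma$ reverses $C$.
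\end{proof}

On the isotopy class of a non-invertibly knotted band, formula \eqref{eq:model} therefore gives explicit forces that satisfy every reciprocity relation and yet do work along a closed cycle of recession and regrowth.

\subsection{Arcs and curvature energies}

Let $m=1$. For $L\in\Lag^-$ define the tip force
\[
g^L_M(v):=\sum_{p\in\partial M}L(M,p)\,v(p),
\]
where $L(M,p)$ is computed with $M$ oriented towards the tip $p$.

\begin{cor}\label{cor:arcs}
Let $D$ be diffeomorphic to $\R^d$, $d\ge2$, and let $S$ be an arc. The regular reciprocal front forces are exactly the sums $g_0+g^L$ with $g_0$ integrable and $L\in\Lag^-$. Such a sum is integrable if and only if $\EL(L)=0$.
\end{cor}

\begin{proof}
Identify $S$ with $[0,1]$, and regard $\lambda(f)=L_f\mu_f$ as a one-form. Since $L$ is odd, the force $g^L$ has
\[
G(f,\xi)=\lambda(f)(\xi)|_{0}+\lambda(f)(\xi)|_{1}.
\]
This function is regular. Along a fixed curve $N$ it is the derivative of $\Lambda(f(0))+\Lambda(f(1))$, where $\Lambda$ is a local primitive of $L\,ds$. So $g^L$ is reciprocal.

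If $\eta$ is inward and $\eta(1)=0$, then $W_\eta(f)=\int_{U_\eta}\lambda(f)$. If $\eta(0)=0$, then $W_\eta(f)=-\int_{U_\eta}\lambda(f)$. Cover $S$ by one eroded set of each kind. The two local completions differ on the overlap by $2\EL(L)$. Hence $\ob(g^L)=a\otimes\EL(L)$, where $a$ is a generator of $H^-\cong\R$ independent of $L$. As in Corollary~\ref{cor:normal}, $H^+=0$ and $\V^-=\EL(\Lag^-)$. The claim follows from Theorem~\ref{thm:main}(i).
\end{proof}

In the plane, the first three powers of the signed curvature $\kappa$, taken at each tip as above, show the three possible behaviours of a reciprocal force.
\begin{itemize}
\item[(a)] The force $\kappa$ is integrable but not conservative. Its completion is the derivative of the sum of the tangent angles at the two tips, which has period $2\pi$ under a half turn of a segment.
\item[(b)] The force $\kappa^2$ is conservative. It is the boundary term of the elastic energy $\int_M\kappa^2\,ds$, since prolonging a tip by $\varepsilon$ adds $\kappa^2\varepsilon+o(\varepsilon)$ to this energy.
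\item[(c)] The force $\kappa^3$ is not integrable, because $\EL(\kappa^3)=\big(3(\kappa^2)''+2\kappa^4\big)\mathfrak n\ne0$, where $\mathfrak n$ is the unit normal.
\end{itemize}

\begin{rem}
The closing remark of the preprint version of \cite{Sturm} gives the elastic energy as an example with $\partial M\ne\emptyset$ and $g=0$. By Theorem~\ref{thm:unique}, only constant shape functions have $g=0$ on a whole isotopy class. In the notation used there, the boundary expression contains
\[
2\kappa\,\dot\gamma'\cdot N-\kappa^2\,\dot\gamma\cdot T=2\kappa\,(\dot\gamma\cdot N)'+\kappa^2\,\dot\gamma\cdot T .
\]
The last term does not cancel, and it is the boundary term found in (b).
\end{rem}

\end{document}
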